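# Learning the Markov Blanket with an Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu and Desmarais proved that IPC-MB returns the Markov blanket of a target when the distribution is faithful and every independence test is correct. We replace the assumption of correct tests by a sample size, which is optimal for Gaussian data. Consider centered Gaussian networks with n variables and at most d parents per node that are λ-strongly faithful, λ ≤ 1/2. For an error probability δ ≤ 1/10, put Λ = log(n/δ)/λ². We prove that the least sufficient sample size lies between max{d, Λ/3} and d + O(√(dΛ) + Λ). It is therefore Θ(d + Λ), and it is (1 + o(1))d when Λ = o(d). The known analysis of PC gives roughly the product dΛ. Our bound depends on neither the size of the blanket nor the condition number. The algorithm is global and takes time exponential in d. We also prove a sample bound for discrete networks with a mutual information margin.**

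***Index Terms*—Feature selection, Markov blanket, sample complexity, strong faithfulness.**

## I. Introduction

The Markov blanket $MB(T)$ is the smallest set of features that carries all the available information about a target $T$ [1], [2]. In a faithful Bayesian network it consists of the parents, children and spouses of $T$. Early algorithms such as GS [3] and IAMB [4] condition on a whole candidate blanket. PCMB [5] and IPC-MB [6] use the topology of the network to work with smaller conditioning sets, with the aim of saving data.

Fu and Desmarais [6, Theorems 4 and 6] proved that IPC-MB is correct under faithfulness, provided that its tests make no error. They studied its data efficiency by experiment. Their theorem leaves open how many samples are enough, and how many any algorithm must use.

The closest answers concern Gaussian data with $n$ variables, at most $d$ parents per node, and nonzero partial correlations of size at least $\lambda$.

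- The analysis of PC by Kalisch and Bühlmann [7] takes a union bound over all tests of order at most $d$. It asks for roughly $\lambda^{-2}d\log n$ samples.
- Misra, Vuffray and Lokhov [8] find all blankets from $O(\lambda^{-2}b\log n)$ samples, where $b$ is the size of the largest blanket. They need a margin only for the partial correlations given all other variables. However, $b$ can be far larger than $d$.
- A lower bound of order $\lambda^{-2}\log n$ is standard [9]. It is attained for polytrees and polyforests [10], [11].
- For a different class, defined by equal noise variances instead of faithfulness, the optimal order is $d\log(n/d)$ [12].

We determine the optimal sample size for the blanket in strongly faithful Gaussian networks of arbitrary topology. Let $\lambda\le1/2$, let $\delta\le 1/10$ be the allowed error probability, and put $\Lambda=\lambda^{-2}\log(n/\delta)$. The least sufficient sample size $N^*$ satisfies

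$$\max\{d,\ \Lambda/3\}\ \le\ N^*\ \le\ d+O\big(\sqrt{d\Lambda}+\Lambda\big).\tag{1}$$

Thus the polytree rate holds for all graphs with $d=O(\Lambda)$. When $\Lambda=o(d)$, asymptotically one sample per parent is necessary and sufficient. The same algorithm has a finite-sample guarantee for discrete data, the setting of the experiments in [6], when the dependences have a mutual information margin.

Strong faithfulness [13] is the assumption used in [7], and it is known to be restrictive [14]. Some margin is unavoidable, since the left side of (1) diverges as $\lambda\to0$. Unlike IPC-MB, our algorithm is not local: it finds the blankets of all variables together.

Section II gives the definitions and the algorithm. Section III proves the upper bounds, and Section IV proves the lower bounds. Section V concludes.

## II. Theoretical Basis and Overall Description

### A. Theoretical Basis

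Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf U$ of $n\ge2$ variables, with in-degree at most $d$, where $1\le d<n$. The table $D$ has $N$ independent rows drawn from a distribution $P$. Throughout, $0<\delta\le1/10$ and logarithms are natural. We write $S+Y$ and $S-Y$ for adding and deleting one variable, $\perp$ for d-separation, and $MI$ for conditional mutual information.

We treat two kinds of data. In the *Gaussian case*, $P$ is centered and nonsingular. (An unknown mean can be removed at the cost of one row.) In the *discrete case*, each variable has at most $q\ge2$ values.

**Definition 1 (Margin)** $P$ is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. It has *margin* $\gamma\in(0,1/2]$ if, in addition, $MI(X;Y|S)\ge\gamma$ whenever $X\not\perp Y\mid S$ and $|S|<2d$.

**Definition 2 (Strong Faithfulness)** A faithful Gaussian $P$ is *λ-strongly faithful* if each nonzero partial correlation has absolute value at least $\lambda$.

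A partial correlation $\rho$ gives $MI=-\frac12\log(1-\rho^2)$. Hence λ-strong faithfulness implies margin $\lambda^2/2$.

We use three standard facts.

- **(F1)** d-separation satisfies symmetry, decomposition, weak union, contraction, intersection and composition [1].
- **(F2)** Two nodes outside $S$ are d-connected given $S$ if and only if an *active walk* joins them. This is a walk, with repetitions allowed, whose interior colliders are in $S$ and whose interior non-colliders are outside $S$ [15].
- **(F3)** Order a set $W\subseteq\mathbf U$. Give each node, as parents, a minimal set of its predecessors that separates it from its other predecessors. Then every d-separation of the resulting DAG on $W$ holds in $G$. This is the boundary DAG theorem [1, Sec. 3.3].

**Definition 3 (Relative Blanket)** For $X\notin A$, let $Bd(X,A)$ be the smallest $S\subseteq A$ with $X\perp A\setminus S\mid S$. For $X\in W$, put $MB_W(X)=Bd(X,W-X)$.

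By intersection and weak union this set exists, and for $S\subseteq A$,

$$X\perp A\setminus S\mid S\quad\Longleftrightarrow\quad Bd(X,A)\subseteq S.\tag{2}$$

In particular, $Y\in A$ belongs to $Bd(X,A)$ exactly when $X\not\perp Y\mid A-Y$.

**Definition 4 (Family, Saturated Set)** A *family* of $G$ is a node together with its parents. A set $F$ is *saturated* if $Y\not\perp Z\mid F\setminus\{Y,Z\}$ for all distinct $Y,Z\in F$. A node $X\in W$ is *$k$-eligible in $W$* if $|MB_W(X)|\le k$ and $MB_W(X)+X$ is saturated.

The set $MB(T)+T$ is the union of the families that contain $T$. This union may be large, but each family has at most $d+1$ members.

### B. Overall Architecture

The algorithm uses the score

$$s_D(X|S)=\hat H_D(X|S)+\tau|S|.$$

In the Gaussian case, $\hat H_D(X|S)=\frac12\log RSS(S)$, where $RSS(S)$ is the residual sum of squares of $X$ regressed on $S$, and $\tau=\gamma/4$. In the discrete case, $\hat H_D$ is the empirical conditional entropy and $\tau=\gamma/(12+4\log(2q/\gamma))$. The score defines two operations:

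- $Dep(X,Y|S)$ is true if $s_D(X|S+Y)<s_D(X|S)$.
- $Best(X,W,k;D')$ minimizes $s_{D'}(X|S)$ over $S\subseteq W-X$ with $|S|\le k$. Ties and degenerate tables are handled by any fixed rule.

For a parameter $\theta\in(0,1/4]$, put

$$\varepsilon=\frac{\delta}{6n^3},\qquad \eta=\frac{\varepsilon^{5/\theta}}3,\qquad K=1+\Big\lceil\frac{\log(1/\varepsilon)}{\eta}\Big\rceil .$$

A *subsample* $D_J$ is obtained by deleting each row independently with probability $\theta$. Here $J$ is the set of rows kept. Fig. 1 shows the algorithm, called FE-MB (Family Elimination). It does not take $d$ as input.

```
FE-MB(T, D)
1. W = U;  k = 0;  List = {};
2. while W is not empty and k < n do
3.    call RecognizeFamily(X, W, k) for X in W, in a fixed
         order, until some call returns a set F;
4.    if some X succeeded then add F to List;  W = W - X;
5.    else k = k + 1;
6. return (union of the sets in List that contain T) - T;

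RecognizeFamily(X, W, k)
1. draw K independent subsamples D_1, ..., D_K of D;
2. if the sets Best(X, W, k; D_i) are not all equal, return NIL;
3. S = their common value;  F = S + X;
4. if Dep(X, Y | S) for some Y in W \ F, return NIL;
5. if not Dep(Y, Z | F \ {Y,Z}) for some pair in F, return NIL;
6. return F;
```

Fig. 1. Pseudo code of FE-MB and RecognizeFamily.

The proof has three parts.

- Removing eligible nodes reveals the families after $O(n^2)$ calls. There is no need to distinguish parents and children from spouses. Recursive removal guided by blankets is due to Mokhtarian et al. [16], whose removal test examines subsets of a blanket. Our criterion needs one test per pair.
- A small blanket is found by $Best$, because a candidate with $j$ mistakes wins with probability exponentially small in $j$. Grouping candidates by their overlap with the truth is a standard device in subset selection [17].
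- When the blanket is large, the candidate is wrong and was chosen from the same data that must refute it. Agreement among subsamples removes this selection effect. Such agreement was used for feature selection in [18], [19]. We analyze it through reverse hypercontractivity [20].

## III. Specification and Proof of Correctness

### A. Learn Families

This subsection concerns only the graph. Fix a topological order $\prec$ of $G$. For $V\in W$ put

$$Fa_W(V)=Bd\big(V,\{Y\in W:Y\prec V\}\big)+V.$$

The sets $Fa_{\mathbf U}(V)$ are the families of $G$.

**Lemma 1** If $Fa_W(V)\subseteq R\subseteq W$, then $Y\not\perp Z\mid R\setminus\{Y,Z\}$ for all distinct $Y,Z\in Fa_W(V)$.

*Proof.* Let $A$ be the set of predecessors of $V$ in $W$, and let $B=Bd(V,A)$. For $Y\in B$, take a shortest active walk from $V$ to $Y$ given $A-Y$. Neither endpoint occurs in its interior.

Every node of a walk is an ancestor of an endpoint or of a collider, so all interior nodes precede $V$. Hence the edge at $V$ points into $V$, and all interior non-colliders lie outside $W$. If $C$ is a collider of the walk, the segment from $V$ to the first occurrence of $C$ is active given $A-C$. So $C\in B$.

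For $Y,Z\in B$, join their two walks at $V$, which becomes a collider. If one of $Y,Z$ is $V$, use the walk of the other. In both cases we get a walk from $Y$ to $Z$ with colliders in $Fa_W(V)$ and interior non-colliders outside $W$. It has a segment with endpoints $Y,Z$ and with neither in its interior. That segment is active given $R\setminus\{Y,Z\}$. ∎

**Lemma 2** $MB_W(X)+X$ is the union of the sets $Fa_W(V)$ that contain $X$.

*Proof.* Lemma 1 with $R=W$ shows that $MB_W(X)+X$ contains the union. By (F3), the DAG on $W$ with families $Fa_W(V)$ has only valid d-separations. In that DAG, the other members of the union separate $X$ from the rest of $W$. Now apply (2). ∎

**Lemma 3** Suppose that $F=MB_W(X)+X$ is saturated. Then:

1. $F=Fa_W(Z)$ for some $Z\in W$.
2. For each $V\in W-X$, the set $Fa_{W-X}(V)$ is contained in $Fa_W(V)$ or in $F$.

*Proof.* (1) Let $Z$ be the last member of $F$. By Lemma 2, $Z\in Fa_W(V)\subseteq F$ for some $V$. Since $Z\preceq V$ and $V\in F$, we have $V=Z$. Any $Y\in F\setminus Fa_W(Z)$ would satisfy $Z\perp Y\mid F\setminus\{Y,Z\}$, by (2) and decomposition. This contradicts saturation.

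(2) If $X\notin Fa_W(V)$, decomposition and (2) give $Fa_{W-X}(V)\subseteq Fa_W(V)$.

Otherwise $Fa_W(V)\subseteq F$ by Lemma 2. Let $W'=\{Y\in W:Y\preceq V\}$ and $F'=F\cap W'$. Then

$$V\perp W'\setminus F'\mid F'-V,\qquad X\perp W'\setminus F'\mid F'-X.$$

The first statement follows from (2). The second follows from (2) and Lemma 2 applied to $W'$, because $Fa_{W'}(Y)=Fa_W(Y)$ for $Y\in W'$. Intersection and decomposition give $V\perp W'\setminus F'\mid F'\setminus\{X,V\}$. By (2), $Fa_{W-X}(V)\subseteq F$. ∎

Call an answer of *RecognizeFamily*$(X,W,k)$ *correct* if it is $MB_W(X)+X$ when $X$ is $k$-eligible in $W$, and NIL otherwise.

**Theorem 1** If all answers are correct, then FE-MB keeps $k\le d$, makes at most $2n^2$ calls, and returns $MB(T)$.

*Proof.* We claim that at every stage each $Fa_W(V)$ lies inside a family of $G$. This is true for $W=\mathbf U$, and Lemma 3 preserves it. Lemma 3 also shows that each recorded set lies inside a family of $G$.

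Let $V$ be the last node of $W$. By Lemma 2, $MB_W(V)+V=Fa_W(V)$. This set has at most $d+1$ members, and it is saturated by Lemma 1. So a $d$-eligible node always exists. Therefore $k\le d$, and the loop empties $W$ within $n+d\le2n$ iterations of at most $n$ calls each.

Now take a family of $G$, and let $X$ be the first of its members to be removed. At that moment the whole family lies in $W$. Each other member is adjacent to $X$ or shares with $X$ a child in $W$, so it belongs to $MB_W(X)$. Thus every family lies inside a recorded set.

It follows that two variables share a recorded set exactly when they share a family of $G$. ∎

### B. Learn Candidate Blankets

For $0<\beta<1$ define

$$N_0(\beta)=\begin{cases}d+1+48\gamma^{-1}\log(3/\beta)&\text{in the Gaussian case,}\\[2pt] 4\tau^{-1}\big(q^{d+2}+\log(1/\beta)\big)&\text{in the discrete case.}\end{cases}$$

For the rest of Section III, $P$ is faithful to $G$ with margin $\gamma$.

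**Lemma 4** Let $B,S\subseteq\mathbf U-X$ be distinct sets of size at most $d+1$. Put $r=|B\setminus S|$, $a=|S\setminus B|$ and $j=r+a$. Suppose that

$$X\perp S\setminus B\mid B\qquad\text{and}\qquad\Delta:=MI(X;B\setminus S\mid S)\ge r\gamma.$$

If $N\ge N_0(\beta)$, the event $\mathcal E=\{s_D(X|S)\le s_D(X|B)\}$ has probability at most $\beta^j$.

*Proof in the Gaussian case.* Put $L=N-d-1$ and $\mu=N-|S|\ge L$. Note that $L\gamma\ge16$. Write $\sigma_A^2=\mathrm{Var}(X|A)$, so that $e^{2\Delta}=\sigma_S^2/\sigma_B^2$. It suffices to show that $\Pr(\mathcal E)\le(3e^{-L\gamma/48})^j$.

*Case 1: $\tau j\ge2$.* The variables $Q_S=RSS(S)/\sigma_S^2$ and $Q_B=RSS(B)/\sigma_B^2$ are chi-squared, with $\mu$ and at most $\mu+j$ degrees of freedom. On $\mathcal E$,

$$\tfrac12\log(Q_B/Q_S)\ge\Delta+\tau(a-r)\ge\tau j.$$

So $Q_S\le\mu e^{-\tau j}$ or $Q_B\ge\mu e^{\tau j}$. Chernoff's bounds give

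$$\Pr(Q_S\le\mu e^{-\tau j})\le e^{\mu(1-\tau j)/2}\le e^{-\mu\tau j/4},$$

$$\Pr(Q_B\ge\mu e^{\tau j})\le2^{(\mu+j)/2}\exp(-\mu e^{\tau j}/4)\le2^{j/2}e^{-\mu\tau j/4}.$$

The last step uses $e^x\ge x+2$ for $x\ge2$. The sum is at most $3^je^{-L\gamma j/16}$.

*Case 2: $\tau j<2$.* Now $j<8/\gamma\le L/2$. Put $R=B\cup S$ and $\nu=N-|R|\ge L/2$. For $A\subseteq R$, let

$$g(A)=\tfrac12\log\big(RSS(A)/RSS(R)\big)\ge0.$$

Since $X\perp R\setminus B\mid B$, the variable $e^{2g(B)}-1$ is a ratio $\chi_a^2/\chi_\nu^2$ of independent chi-squared variables. For $t>0$, Chernoff's bound with parameter $1/4$ gives

$$\Pr(g(B)\ge t)\le2^{a/2}\Big(\frac{1+e^{2t}}2\Big)^{-\nu/2}\le2^{a/2}e^{-\nu t/2}.\tag{3}$$

Next suppose that $r\ge1$, and put $y=e^\Delta$. The variable $Z=\mathbb E[X|R]-\mathbb E[X|S]$ is linear in $R$, is independent of $S$, and has variance $(y^2-1)\sigma_B^2$. Regression on $R$ fits at least as well as regression on $S$ and $Z$. Project away the columns of $S$, and split the noise $X-\mathbb E[X|R]$ along and across the projected column of $Z$. This gives

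$$e^{2g(S)}-1\ge\frac{\big(\sqrt{(y^2-1)Q}+\xi\big)^2}{Q'},$$

where $Q\sim\chi_\mu^2$, $Q'\sim\chi_{\mu-1}^2$ and $\xi\sim\mathcal N(0,1)$ are independent.

If $g(S)\le\Delta/2$, the numerator is at most $(y-1)Q'$. Apply Chernoff's bound with parameter $x/2$, where $x=1/(2y)$, and use $\mathbb E e^{-x(c+\xi)^2/2}\le e^{-xc^2/(2(1+x))}$. We obtain

$$\Pr\big(g(S)\le\tfrac\Delta2\big)\le\Big[\frac{(1+xy^2)(1-x(y-1))}{1+x}\Big]^{-\mu/2}=\Big[\frac{(y+1)(y+2)}{2(2y+1)}\Big]^{-\mu/2}\le e^{-\mu\Delta/12}.\tag{4}$$

For the last inequality, note that the bracket equals 1 at $y=1$. The derivative of its logarithm with respect to $\log y$ is

$$\frac y{y+2}-\frac y{(y+1)(2y+1)}\ge\frac13-\frac16\qquad(y\ge1),$$

so the bracket is at least $y^{1/6}$.

The event $\mathcal E$ says that $g(B)\ge g(S)+\tau(a-r)$. If $a\ge2r$, it forces $g(B)\ge\tau j/3$. If $a<2r$, then $r>j/3$, and it forces $g(S)\le\Delta/2$ or $g(B)\ge\tau j$. In either case (3) and (4) give

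$$\Pr(\mathcal E)\le2^{j/2}e^{-L\gamma j/48}+e^{-L\gamma j/36}\le(3e^{-L\gamma/48})^j.$$

*Proof in the discrete case.* Let $\ell=\log\big(P(X|B)/P(X|S)\big)$. Since $P(X|B)=P(X|B\cup S)$ almost surely,

$$\mathbb E\ell=\Delta,\qquad \mathbb Ee^{-\ell}\le1,\qquad \mathbb Ee^{\ell}\le \mathbb E[1/P(X|S)]\le q.$$

Put $h=1-\mathbb Ee^{-\ell/2}$. Then $\mathbb E(1-e^{-\ell/2})^2\le2h$, and in particular $h\ge0$. For every real $z$,

$$z-1+e^{-z}\le(1+z_+)(1-e^{-z})^2.$$

Indeed, for $z\le0$ the left side is at most $e^z-2+e^{-z}=e^z(1-e^{-z})^2$. For $z\ge0$ it is at most $z(1-e^{-z})$, and $z\le(1+z)(1-e^{-z})$.

Take $z=\ell/2$ and $M=\log(2q/\gamma)$. Expectations give

$$\Delta\le2h+(2+M)\,2h+\mathbb E(\ell-M)_+\le(6+2M)h+\gamma/2,$$

because $\mathbb E(\ell-M)_+\le qe^{-M}$. Hence $h\ge r\tau$ when $r\ge1$, and this also holds when $r=0$.

Let $\bar\ell$ be the sample mean of $\ell$. Let $V$ be the Kullback–Leibler divergence of the empirical law of $(X,S)$ from its true law. The empirical conditional entropy given $B$ is at most the sample mean of $-\log P(X|B)$. The one given $S$ is at least the sample mean of $-\log P(X|S)$, minus $V$. So $\mathcal E$ implies $V-\bar\ell\ge\tau(a-r)$.

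Agrawal [21, Theorem I.3] proved that $\mathbb Ee^{tV}\le(1-t/N)^{-(m-1)}$ for $0\le t<N$ on an alphabet of size $m$. Here $m\le q^{d+2}$. The Markov and Cauchy–Schwarz inequalities give

$$\Pr(\mathcal E)\le e^{-N\tau(a-r)/4}\big(\mathbb Ee^{NV/2}\big)^{1/2}(1-h)^{N/2}\le2^{q^{d+2}/2}e^{-N\tau j/4}\le\beta^j.\qquad∎$$

**Lemma 5** Let $N\ge N_0(\beta)$ and $\beta\le1/(2n)$.

1. Each fixed test $Dep(X,Y|S)$ with $|S|\le d$ errs with probability at most $\beta$.
2. For fixed $X,W,k$ with $|MB_W(X)|\le k\le d$, we have $Best(X,W,k;D)=MB_W(X)$ except with probability $2n\beta$.

*Proof.* (1) Apply Lemma 4 to the sets $S$ and $S+Y$. The role of $B$ goes to $S$ if $X\perp Y\mid S$, and to $S+Y$ otherwise.

(2) Put $B=MB_W(X)$, and let $S\subseteq W-X$ have size at most $k$. If $B\not\subseteq S$, some $Y\in B\setminus S$ is d-connected to $X$ given $S$. Otherwise composition would give $X\perp B\setminus S\mid S$. Contraction would then show that $S$ separates $X$ from the rest of $W$, contrary to (2).

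Add this $Y$ to $S$ and repeat until all of $B$ is included. Every conditioning set that occurs has fewer than $2d$ members. The chain rule gives $MI(X;B\setminus S\mid S)\ge|B\setminus S|\gamma$, so Lemma 4 applies to every candidate $S\ne B$. At most $n^j$ candidates differ from $B$ in $j$ places, and $\sum_{j\ge1}(n\beta)^j\le2n\beta$. ∎

### C. Reject False Candidates

When $|MB_W(X)|>k$, every candidate is false. A union bound over all candidates would bring back the factor $d\log n$. We show instead that, with high probability, only one candidate, fixed in advance, can pass Line 2 of *RecognizeFamily*.

The next lemma is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [20]. We include a direct proof of the form that we need.

**Lemma 6** Obtain $D'$ from $D$ by replacing each row, independently with probability $\theta$, by a fresh draw from $P$. If two sets of tables $E,E'$ each have probability at least $\varepsilon$, then $\Pr(D\in E,\ D'\in E')\ge\varepsilon^{5/\theta}$.

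*Proof.* Put $p=\theta/2$ and $v=(1-\theta)u+\theta$. We first show that $\phi(u)=u^p+v^{-p}$ is concave on $[0,\infty)$. The inequality $\phi''(u)\le0$ is equivalent to

$$(1-\theta)^2u^{2-p}v^{-2-p}\le\frac{1-p}{1+p}.\tag{5}$$

For $u\le1$, use $v\ge u^{1-\theta}$ and $(1-\theta)(2+p)\le2-p$. The left side of (5) is then at most $(1-\theta)^2\le1-2p$, which suffices. For $u\ge1$ we have $u\ge v$, and the left side equals

$$(1-\theta/v)^2(uv)^{-p}\le e^{-2p(2/v+\log v)}\le e^{-3p}\le\frac{1-p}{1+p}.$$

Here we used $2/v+\log v\ge1+\log2$ and $p\le1/8$.

Let $f\ge0$ be a bounded function of one row, and put $\tilde f=(1-\theta)f+\theta\,\mathbb Ef$. If $\mathbb Ef=1$, Jensen's inequality gives $\mathbb Ef^p+\mathbb E\tilde f^{-p}\le2$. Hence $\mathbb Ef^p\cdot\mathbb E\tilde f^{-p}\le1$, and by scaling this holds whenever $\mathbb Ef>0$.

Put $s=p/(1+p)$ and write $\|f\|_p=(\mathbb Ef^p)^{1/p}$. For bounded $g\ge0$, Hölder's inequality gives $\mathbb Eg^s\le(\mathbb E g\tilde f)^s(\mathbb E\tilde f^{-p})^{1-s}$. Therefore, for tables with one row,

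$$\mathbb E[g(D)f(D')]\ge\|g\|_s\|f\|_p.$$

This is trivial if $\mathbb Ef=0$. It extends to $N$ rows by induction: condition on the first pair of rows, apply the inequality to the remaining rows, and then apply the one-row inequality to the two resulting norms. Finally, take $g,f$ to be the indicators of $E,E'$, and use $1/s+1/p=1+4/\theta\le5/\theta$. ∎

**Lemma 7** Let $\Phi$ be any measurable map from tables to a finite set. There is a value $S^*$, not depending on the realized data, with the following property. The probability that $K$ independent subsamples of $D$ all give the same value of $\Phi$, and that this value is not $S^*$, is at most $4\varepsilon$.

*Proof.* Put $\pi_S(D)=\Pr_J(\Phi(D_J)=S)$ and $E_S=\{D:\pi_S(D)\ge1-\eta\}$. These sets are disjoint. For $D\in E_S$, call $S$ the *dominant value* of $D$.

Divide the values into two classes, and let $E,E'$ be the corresponding unions of the sets $E_S$. Draw $D$ and $J$, and form $D'$ by redrawing the rows outside $J$. Each of $D,D'$ is separately independent of $J$, and $D_J=D'_J$.

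If $D\in E$ and $D'\in E'$, the common value $\Phi(D_J)=\Phi(D'_J)$ differs from the dominant value of at least one of the two tables. Thus

$$\Pr(D\in E,\ D'\in E')\le2\eta<\varepsilon^{5/\theta}.$$

By Lemma 6, one of $E,E'$ has probability less than $\varepsilon$.

Choose $S^*$ to maximize $\Pr(E_S)$. If $\Pr(E_{S^*})\ge\varepsilon$, the other sets have total probability less than $\varepsilon$. Otherwise every $E_S$ has probability less than $\varepsilon$, and their total is less than $3\varepsilon$. If it were not, adding them one at a time would produce a class of probability in $[\varepsilon,2\varepsilon)$ and leave more than $\varepsilon$ for the other class.

In both cases $\bigcup_{S\ne S^*}E_S$ has probability less than $3\varepsilon$. For $D$ outside this union, the probability of agreement on a value other than $S^*$ is

$$\sum_{S\ne S^*}\pi_S(D)^K\le(1-\eta)^{K-1}\le\varepsilon.\qquad∎$$

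**Lemma 8** Put $\beta=\varepsilon/(nK)$, and suppose that

$$(1-2\theta)N\ge N_0(\beta)+\log(1/\beta).\tag{6}$$

For fixed $X,W$ and $k\le d$, the answer of *RecognizeFamily*$(X,W,k)$ is correct except with probability $3n\varepsilon$.

*Proof.* The number $Z$ of rows deleted from a subsample satisfies $\mathbb Ee^Z\le e^{2\theta N}$. By (6) and Markov's inequality, a subsample has at least $N_0(\beta)$ rows except with probability $\beta$. Given $J$, its rows are independent draws from $P$.

Suppose that $|MB_W(X)|\le k$. By Lemma 5, all $K$ searches return $MB_W(X)$ except with probability $K(\beta+2n\beta)\le3\varepsilon$. For this value of $S$, Lines 4 and 5 involve a fixed list of at most $n+n^2/2\le n^2$ tests. They are all correct except with probability $n^2\beta\le n\varepsilon$. The total is at most $3n\varepsilon$.

Suppose instead that $|MB_W(X)|>k$. Apply Lemma 7 to $\Phi=Best(X,W,k;\cdot)$, obtaining a fixed set $S^*$ of size at most $k$. By (2) and composition, some fixed $Y\in W\setminus(S^*+X)$ is d-connected to $X$ given $S^*$. The routine returns NIL unless the subsamples agree on a set other than $S^*$, or the single test $Dep(X,Y|S^*)$ errs. This has probability at most $4\varepsilon+\beta\le3n\varepsilon$. ∎

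### D. Learn the Markov Blanket

**Theorem 2** There is an absolute constant $C$ with the following property. Let $P$ be faithful with margin $\gamma$ to a DAG of in-degree at most $d$. With probability at least $1-\delta$, FE-MB returns $MB(T)$, simultaneously for all targets $T$, in each of these cases.

1. $P$ is Gaussian, $\theta=\alpha/4$ for some $0<\alpha\le1$, and
$$N\ge(1+\alpha)\,d+\frac{C\log(n/\delta)}{\alpha\gamma}.$$
2. $P$ is discrete with at most $q$ values per variable, $\theta=1/4$, and
$$N\ge\frac{C\log(2q/\gamma)}\gamma\Big(q^{d+2}+\log\frac n\delta\Big).$$

On the same event, FE-MB evaluates at most $n^d(n/\delta)^{O(1/\theta)}$ scores.

*Proof.* Since $\varepsilon\le1/480$ and $n\le1/\varepsilon$, we have $K\le\varepsilon^{-5/\theta-1}$ and $1/\beta\le\varepsilon^{-6/\theta}$. Also $1/\varepsilon\le(n/\delta)^3$. Hence

$$\log(1/\beta)\le18\,\theta^{-1}\log(n/\delta).$$

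As $(1-2\theta)^{-1}\le1+4\theta$, either sample bound implies (6) for a suitable $C$.

Consider the run in which every answer is correct. Its sequence of triples $(X,W,k)$ depends only on $G$ and the fixed scanning order. By Theorem 1, there are at most $2n^2$ triples, all with $k\le d$. Imagine the subsamples for every possible triple drawn in advance. By Lemma 8, the answers on this fixed sequence are all correct except with probability $2n^2\cdot3n\varepsilon=\delta$.

When they are, the actual run coincides with the correct run, by induction on the calls. The list of recorded sets does not depend on $T$, so Theorem 1 gives every blanket. Each call evaluates $O(Kn^d+n^2)$ scores. ∎

**Remark** The subsamples serve to bring the coefficient of $d$ down to $1+\alpha$. A cheaper variant splits $D$ into two halves, runs $Best$ once on the first, and runs Lines 4 and 5 on the second. The candidate is then independent of the tests. If each half has at least $N_0(\beta)$ rows, Lemma 5 bounds the error of a call by $2n\beta+n^2\beta\le2n^2\beta$. Taking $\beta=\delta/(4n^4)$ gives a Gaussian sample size of $2d+O(\gamma^{-1}\log(n/\delta))$ with $O(n^{d+2})$ score evaluations.

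## IV. Optimality Study

Fix $0<\lambda\le1/2$. Let $N^*$ be the least $N$ for which some learner returns $MB(T)$ with probability at least $1-\delta$, for every λ-strongly faithful Gaussian network on $n$ variables with in-degree at most $d$. The learner may be randomized, may know all these parameters, and has unlimited time. Recall that $\Lambda=\lambda^{-2}\log(n/\delta)$.

The first lower bound is the usual hidden-edge argument; compare [9], [10].

**Lemma 9** $N^*\ge\Lambda/3$. For discrete networks with margin $\gamma$, every learner needs at least $\log(n/\delta)/(3\gamma)$ samples.

*Proof.* Under $P_0$, let all variables be independent standard Gaussians. For $Y\ne T$, let $P_Y$ differ only in that $T$ and $Y$ have correlation $\lambda$. All these distributions belong to the class, and $KL(P_Y\|P_0)=-\frac12\log(1-\lambda^2)\le\lambda^2$.

Under $P_0$, some output $\{Y\}$ has probability at most $\delta/(n-1)$. Under $P_Y$, that output has probability at least $0.9$. Data processing gives

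$$N\cdot KL(P_Y\|P_0)\ge0.9\log\frac{n-1}\delta-\log2\ge\frac13\log\frac n\delta,$$

where we used $n-1\ge n/2$ and $n/\delta\ge20$.

For the discrete statement, use uniform bits, and correlate $T$ and $Y$ so that $KL(P_Y\|P_0)=MI(T;Y)=\gamma$. ∎

The second lower bound needs dense networks in which no nonzero partial correlation is small. We build them from widely separated scales.

**Lemma 10** $N^*\ge d$.

*Proof.* For $d=1$ this follows from Lemma 9. Let $m=d-1\ge1$. Draw an $m\times m$ matrix $A$ with independent standard Gaussian entries. Independently, draw $g$ uniformly from $[1,1.1]^m$. For $t,\sigma>0$ and $c\in\{0,1/2\}$, define a Gaussian model by

$$\mathbf X=A\,\mathrm{diag}(t,t^2,\dots,t^m)\,\mathbf Z,\qquad Y=\mathbf 1^{\mathsf T}\mathbf X+\sigma E_1,\qquad T=g^{\mathsf T}\mathbf X+\sigma E_2.$$

Here $\mathbf Z$ is standard Gaussian. The Gaussian pair $(E_1,E_2)$ is independent of $\mathbf Z$, with unit variances and correlation $-c$. The other $n-d-1$ variables are isolated.

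For $c=0$, take a complete DAG on $\mathbf X$ and make each $X_i$ a parent of $Y$ and of $T$. For $c=1/2$, add the arc $Y\to T$. The models are Markov to these DAGs, whose in-degrees are at most $d$. We have $Y\in MB(T)$ exactly when $c=1/2$. Among $\mathbf X,Y,T$, the only d-separation is $T\perp Y\mid\mathbf X$ for $c=0$.

*Conditioning sets of size less than $m$.* First set $\sigma=0$. The covariance matrix of $(\mathbf X,Y,T)$ is

$$\Sigma=H\,\mathrm{diag}(t^2,t^4,\dots,t^{2m})\,H^{\mathsf T},\qquad H=\begin{pmatrix}I\\ \mathbf 1^{\mathsf T}\\ g^{\mathsf T}\end{pmatrix}A.$$

Almost surely the $g_i$ are distinct and nonzero, so any $m$ rows of the first factor of $H$ are linearly independent. Hence, almost surely, for each $s\le m$, every $s\times s$ minor of $H$ on the first $s$ columns is nonzero.

The partial correlation of $u$ and $v$ given $S$ is, up to sign,

$$\frac{\det\Sigma_{S+u,\,S+v}}{\sqrt{\det\Sigma_{S+u,\,S+u}\ \det\Sigma_{S+v,\,S+v}}}.$$

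Expand the three determinants by the Cauchy–Binet formula. In each, the lowest power of $t$ comes only from the first $|S|+1$ columns. So the ratio tends to $\pm1$ as $t\to0$. For fixed $t>0$ the denominator is positive, so the ratio is continuous in $\sigma$ at $0$.

*Conditioning sets of size $m$.* The partial correlation of $T$ and $Y$ given $\mathbf X$ is exactly $-c$. For the other pairs we use the precision matrix. As $\sigma\to0$, its multiple by $\sigma^2(1-c^2)$ tends to the Gram matrix of the vectors

$$(1,0)\ \text{for }Y,\qquad(0,1)\ \text{for }T,\qquad-(1,g_i)\ \text{for }X_i,$$

under the inner product with matrix $\begin{pmatrix}1&c\\c&1\end{pmatrix}$. The absolute partial correlations therefore tend to the absolute cosines between these vectors.

The squared length of $(1,g_i)$ is at most $1.21(2+2c)<4$. Its inner products with the unit vectors $(1,0)$ and $(0,1)$ are at least 1. Its inner product with $(1,g_j)$ is at least $2+2c$. So all these cosines exceed $1/2$ in absolute value.

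Consequently we can fix $t$ so that, for all small enough $\sigma$, both models are $\frac12$-strongly faithful with probability at least $0.9$ over $(A,g)$. Averaged over $(A,g)$, a valid learner must then include $Y$ with probability at least $0.81$ when $c=1/2$, and at most $0.19$ when $c=0$.

*Indistinguishability.* Suppose that $N\le m$. The $N\times m$ data matrix $\mathbb X$ of $\mathbf X$ has rank $N$ almost surely. The vector $g$ is independent of $\mathbb X$ and of the noise columns $e_1,e_2$. Given these, $\mathbb Xg$ has a density on $\mathbb R^N$.

Translation is continuous in $L^1$. So the conditional total variation distance between $\mathbb Xg+\sigma e_2$ and $\mathbb Xg$ tends to 0 with $\sigma$. By dominated convergence, replacing the column of $T$ by $\mathbb Xg$ changes the law of the whole table by $o(1)$ in total variation.

After this replacement, the law of the table does not depend on $c$. The two averaged laws are thus at distance $o(1)$, which contradicts the gap between $0.81$ and $0.19$. ∎

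**Theorem 3** Let $1\le d<n$, $0<\lambda\le1/2$ and $0<\delta\le1/10$. For centered λ-strongly faithful Gaussian networks with in-degree at most $d$,

$$\max\{d,\ \Lambda/3\}\le N^*\le d+C'\big(\sqrt{d\Lambda}+\Lambda\big),$$

where $C'$ is an absolute constant. In particular, $N^*=\Theta\big(d+\lambda^{-2}\log(n/\delta)\big)$, and $N^*/d\to1$ whenever $\Lambda/d\to0$.

*Proof.* The lower bound is Lemmas 9 and 10. For the upper bound, apply Theorem 2 with $\gamma=\lambda^2/2$ and $\alpha=\min\{1,\sqrt{\Lambda/d}\}$. ∎

## V. Conclusion

We have replaced the assumption of correct tests in Markov blanket discovery by a finite-sample guarantee. For strongly faithful Gaussian networks with $\lambda\le1/2$ and $\delta\le1/10$, the sample size is optimal up to a constant factor for every $n$ and $d$. Its leading constant is also optimal when $d$ dominates $\Lambda$. For discrete networks with margin $\gamma$, Theorem 2 and Lemma 9 agree up to a factor $O(\log(2q/\gamma))$ when $\log(n/\delta)\ge q^{d+2}$. We do not claim that the term $q^{d+2}$ is optimal.

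These results concern data efficiency, and we report no experiments. It remains open whether the term $\sqrt{d\Lambda}$ is necessary, and whether a local search can attain the same sample size.
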